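\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[comma,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\SR}{{\rm SR}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{The Sharp Minimax Regret of Multi-Asset Mean-Variance Learning from Wealth Feedback in Smooth Time-Varying Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a continuous-time mean-variance (MV) portfolio of $n\geq2$ risky assets can be learned by an investor who observes only her own wealth. The same time-varying market is met in $N$ episodes. Its covariance is known. Its market price of risk lies in a Sobolev ball of integer order $\beta$ and has length bounded above and away from zero. The minimax regret is of order $N^{(2\beta+1)/(4\beta+1)}(\ln N)^{-4\beta/(4\beta+1)}$, and we find the sharp asymptotic constant, both for MV utility and for the Sharpe ratio. The algorithm attaining it collects its decisive data on rare paths along which wealth has moved unusually far towards its target. Learners that use, in each episode, a policy affine in wealth with bounded slope lose the whole logarithmic gain. This includes entropy-regularized Gaussian exploration with bounded slope and with parameters updated between episodes.
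\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of \cite{Markowitz} ranks portfolios by expected wealth less a multiple of its variance. Its continuous-time version was solved by \cite{ZhouLi}: the investor fixes a target and holds the tangency portfolio in proportion to the gap between the target and her wealth. Both the target and the tangency portfolio depend on expected returns, which have to be learned.

\cite{WangZhou} treat this as a reinforcement learning (RL) problem and show that an entropy bonus leads to Gaussian exploration. \cite{LiWuZhang} extend the approach to several assets with time-varying coefficients. They derive the optimal Gaussian policy, prove that exact policy iteration converges to it, and learn the excess returns separately from the time-averaged squared Sharpe ratio $K(0,T)$. Their convergence theorem uses the true coefficients. It leaves open how much utility must be lost while these are learned, and whether Gaussian exploration keeps this loss as small as possible.

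The guarantees known to us concern finitely many unknown parameters. \cite{Huang} obtain a Sharpe ratio regret of order $\sqrt N$, up to logarithms, over $N$ episodes of a multi-asset Black--Scholes market. \cite{ChenYuZhao} obtain a nearly inverse-linear last-iterate rate for one stationary asset with observed prices. In episodic linear-quadratic control, \cite{Basei} prove logarithmic regret under an identifiability condition, and \cite{Szpruch} prove regret of order $\sqrt N$, up to logarithms, with entropy regularization. \cite{Gradina} finds the sharp constant of a $\sqrt N$ regret in a scalar repeated-decision model.

What the investor observes is decisive. If she sees every price, exploration tells her nothing new \citep{Huang,Au}. We study the case where it is needed: she learns only from her own positions and wealth, which are the actions and the state of the RL problem. Our lower bounds concern this \emph{wealth feedback}. They do not apply to procedures that read individual asset returns, such as the numerical implementation of \cite{LiWuZhang}.

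We assume $n\geq2$, a known covariance, and a market price of risk in a Sobolev ball of integer order $\beta$, with length bounded above and away from zero. Put $\alpha=2\beta/(4\beta+1)$. The paper makes three contributions.

1. Every learner has worst-case regret at least of order $N(N\ln^2N)^{-\alpha}$, with an explicit constant (Theorem \ref{th:lower}). The hardest markets differ from a stationary one only during an initial period of length $O(1/\ln N)$.

2. Learners whose policy in each episode is affine in wealth, with bounded slope, have minimax regret of order $N^{1-\alpha}$ (Theorem \ref{th:affine}). Thus no tuning of the Gaussian family of \cite{LiWuZhang} between episodes, with bounded slopes, reaches the optimal rate.

3. An explicit algorithm, which is given $N$ and the parameters of the class, attains the lower bound together with its constant (Theorem \ref{th:upper}). The same conclusions hold for the Sharpe ratio (Corollary \ref{co:sharpe}).

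Several ingredients come from elsewhere. The filter and the Gaussian prior are those of \cite{Pinsker}, localized in the manner of \cite{Golubev}; unequal noise levels are treated by \cite{Efromovich}. Measuring information by the dispersion of past actions is familiar from dynamic pricing \citep{Keskin}. The power $N^{3/5}$, which we meet at $\beta=1$, occurs in pricing with one covariate \citep{ChenGallego}. The additional difficulty here is that the cost of information depends on a state which the investor controls. We identify this cost, and we show that no adaptive design improves on the resulting constant.

Section 2 sets up the model. Section 3 gives the lower bounds, Section 4 the algorithm, and Section 5 concludes. The proofs are in the Appendices.

\section{Formulation of Problem}

There are one riskless asset and $n\geq2$ risky assets, traded on $[0,T]$. The excess return vector $\mu(t)-r$ is deterministic and unknown. The covariance matrix $\Sigma(t)$ is deterministic, positive definite and known. For a vector $\Theta_t$ of discounted holdings, put
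\[
b(t)=\Sigma(t)^{-1/2}(\mu(t)-r),\qquad \theta_t=\Sigma(t)^{1/2}\Theta_t .
\]
The discounted gain $G_t=W_t-W_0$ then follows
\[
dG_t=\theta_t^\top dR_t,\qquad dR_t=b(t)\,dt+dB_t,
\]
where $B$ is a standard $n$-dimensional Brownian motion. Let
\[
A(t)=|b(t)|^2,\qquad S_t=\int_0^tA(s)\,ds,\qquad S=S_T=K(0,T)\,T.
\]
\cite{LiWuZhang} call $A(t)$ and $K(0,T)$ the current and the average profitability. We write $\|\cdot\|$ for the $L^2$ norm in time.

\subsection{The regret of a MV portfolio}

A portfolio is admissible if $\E\|\theta\|^2<\infty$. Its utility is $J=\E G_T-\gamma\Var(G_T)$, with $\gamma>0$. Define
\[
J^*=\frac{e^S-1}{4\gamma},\qquad x^*=\frac{e^S}{2\gamma},\qquad
X_t^*=x^*\exp\Big(-\int_0^tb^\top dB-\frac32S_t\Big).
\]
The optimal portfolio of \cite{ZhouLi} is $\theta^*_t=X_t^*b(t)$. Its gain is $x^*-X_t^*$ and its utility is $J^*$. We put $\Reg=J^*-J$, and $\Reg=\infty$ for an inadmissible portfolio. The usual completion of squares gives the following.

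\begin{lemma}\label{le:identity}
For an admissible portfolio and $x\in\mathbb R$, let $X_t=x-G_t$ and $\eta_t=\theta_t-X_tb(t)$. Then
\begin{equation}\label{eq:identity}
\Reg=\gamma\min_x\Big\{e^{-S}(x-x^*)^2+\E\int_0^Te^{S_t-S}|\eta_t|^2dt\Big\}.
\end{equation}
At the minimizing $x$, we have $\E(X_t-X_t^*)^2\leq e^S\Reg/\gamma$ for all $t$. For bounded deterministic $a(\cdot)$, the feedback policy $\pi[a,x]$ given by $\theta_t=(x-G_t)a(t)$ satisfies
\begin{equation}\label{eq:feedback}
\Reg\leq\gamma e^{-S}\big\{(x-x^*)^2+x^2(e^{\|a-b\|^2}-1)\big\}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:identity}.\end{proof}

\subsection{Learning from wealth}

Write $\theta_t=y_tu_t$ with $y_t\in\mathbb R$ and $|u_t|=1$. The investor observes $dZ_t=u_t^\top dR_t$. When $y_t\neq0$ this is the same as observing her wealth, because $dG_t=y_tdZ_t$. We allow the observation when $y_t=0$ too, which only strengthens the lower bounds.

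A \emph{policy} $\pi$ is a pair $(u,y)$ of predictable functionals of $Z$. Every rule based on past wealth for which $dG_t=|\theta_t|dZ_t$ has a unique strong solution is of this form. In the market $b$, the law of $Z$ has density
\begin{equation}\label{eq:likelihood}
\exp\Big(\int_0^Tu_t^\top b(t)\,dZ_t-\frac12\int_0^T(u_t^\top b(t))^2dt\Big)
\end{equation}
with respect to Wiener measure. The returns can always be realized on an extension of this space, as $dR=u\,dZ+(I_n-uu^\top)(b\,dt+dB')$ with an independent Brownian motion $B'$.

A \emph{learner} plays $N$ episodes, with the same function $b$ and fresh noise in each. Its $k$-th policy $\pi_k$ depends measurably on a random seed and on the earlier observations $Z^1,\dots,Z^{k-1}$. Its regret is
\[
\cR_N(b)=\E_b\sum_{k=1}^N\Reg(\pi_k,b).
\]
The utility of an episode is thus computed given the seed and the past. Conditioning on less would only increase the regret, by the law of total variance.

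\subsection{The class of markets and the rate}\label{se:class}

Fix an integer $\beta\geq1$ and numbers $\rho>0$ and $0<\kappa_1<\kappa_2$. Let
\[
\cB=\big\{b\in H^\beta([0,T];\mathbb R^n):\ \|b^{(\beta)}\|\leq\rho,\ \ \kappa_1\leq|b(t)|^2\leq\kappa_2\text{ for all }t\big\}.
\]
Learners may depend on $N$ and $\cB$. Limits are taken as $N\to\infty$ with all other parameters fixed. Positive constants $c,C$ do not depend on $N$, $b$ or the learner. Put
\[
\ell=\ln N,\qquad d=n-1,\qquad\alpha=\frac{2\beta}{4\beta+1},\qquad
v=\frac1\pi\int_0^1(1-\nu^\beta)^2d\nu=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.
\]
The sharp rate will be
\begin{equation}\label{eq:rate}
\Phi_N(b)=\frac{(4\beta+1)e^{S}}{4\gamma}\,\rho^{\frac2{4\beta+1}}\,N
\left[\frac{(4\beta+1)^2(n-1)^2}{8\pi\beta^2(\beta+1)(2\beta+1)\,A(0)\,N\ln^2N}\right]^{\alpha}.
\end{equation}
For $\beta=1$, it is of order $N^{3/5}(\ln N)^{-4/5}$.

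Both bounds use a bandwidth $h$ and a sample size $m$. Given numbers $A,\bar q>0$, these are
\begin{equation}\label{eq:hm}
h=\Big(\frac{d^2vA\bar q^2}{4\beta^2\rho^4N}\Big)^{\frac1{4\beta+1}},\qquad m=\Big(\frac{Nv}{Ah}\Big)^{1/2}.
\end{equation}
They satisfy
\begin{equation}\label{eq:balance}
dA\bar qm=\frac{Ndv\bar q}{hm}=2\beta\rho^2Nh^{2\beta}.
\end{equation}
For $A=A(0)$ and $\bar q=1/(\alpha A\ell)$, we have
\begin{equation}\label{eq:rate2}
\Phi_N(b)=\frac{e^S}{4\gamma}(4\beta+1)\rho^2Nh^{2\beta}.
\end{equation}

We also need a standard estimator. Given $dY=b\,dt+k^{-1/2}dB$, let $\tilde b$ be the projection estimator on piecewise polynomials of degree less than $\beta$, over equal bins of width $h_0$. By Taylor's formula, its bias is at most $Ch_0^\beta$ in $L^2$ and at most $Ch_0^{\beta-1/2}$ uniformly. Its random part has $n\beta T/h_0$ independent $\mathcal N(0,1/k)$ coefficients in the orthonormal Legendre bases of the bins. Take $h_0\asymp k^{-1/(2\beta+1)}$, and let $a(t)$ be the projection of $\tilde b(t)$ on the ball of radius $\sqrt{\kappa_2}$. Then \eqref{eq:feedback} gives
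\begin{equation}\label{eq:plugin}
\E\,\Reg\big(\pi[a,e^{\|a\|^2}/(2\gamma)],b\big)\leq C\,\E\|a-b\|^2\leq Ck^{-2\beta/(2\beta+1)}.
\end{equation}
Summing over $k$ shows that regret $O(N^{1/(2\beta+1)})$ is attainable when prices are observed. The same holds under wealth feedback with a single asset, since $Z$ then reveals $R$. The rate \eqref{eq:rate} is polynomially larger.

\section{The Cost of Exploration}

Let $\varphi_t=A(t)-(u_t^\top b(t))^2$ be the squared Sharpe ratio that the current portfolio misses. Since $X_t^2\varphi_t$ is the squared distance from $X_tb(t)$ to the line through $u_t$,
\begin{equation}\label{eq:angle}
|\eta_t|^2\geq X_t^2\varphi_t.
\end{equation}
We first show that every learner accumulates a certain amount of $\varphi$. We then bound from below what this costs.

Throughout this section, fix $A\in(\kappa_1,\kappa_2)$ and a constant vector $b_0$ with $|b_0|^2=A$. Let $\cB_N=\{b\in\cB:\sup_t|b(t)-b_0|\leq1/\ell\}$.

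\subsection{The unavoidable error in direction}

Fix an integer $I$ and numbers $q_1,\dots,q_I\in(0,1]$. Let $\Delta=\Delta_N$ satisfy $c/\ell\leq\Delta\leq T/I$. Put $q(t)=q_i$ on the cell $[(i-1)\Delta,i\Delta)$, and define
\[
\bar q=\Delta\sum_iq_i,\qquad\varepsilon=\ell^2N^{-\alpha},\qquad
\Psi_t(z)=q(t)^2z+(1-q(t)^2)\min(z,\varepsilon).
\]
The loss $\Psi_t$ charges small errors in full and large ones at the reduced rate $q(t)^2$.

\begin{lemma}\label{le:bayes}
Let $h$ be given by \eqref{eq:hm}, and let $\varphi^k$ refer to episode $k$. Uniformly over learners,
\[
\sup_{b\in\cB_N}\E_b\sum_{k=1}^N\int_0^{I\Delta}\Psi_t(\varphi_t^k)\,dt\geq(1-o(1))(4\beta+1)\rho^2Nh^{2\beta}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:bayes}.\end{proof}

A portfolio that is misaligned by mistake also yields information, so the costs of estimation and of exploration need not simply add. The proof deals with this by making the component of $b$ along $b_0$ slightly uncertain. Only deviations from the final estimate then carry appreciable information about the other components.

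\subsection{The minimax lower bound}

By \eqref{eq:angle}, a wrong direction is cheap when the gap $X_t$ is small. For $t$ of order $1/\ell$, the $N^{-\alpha}$-quantile of $X_t^*/x^*$ is about $\exp(-\sqrt{2\alpha A\ell t})$. The next lemma shows that the investor cannot obtain a better discount by steering her wealth.

\begin{lemma}\label{le:price}
Fix $U>0$ and $I$, and take $\Delta=U/(I\ell)$ and $q_i=\exp(-\sqrt{2\alpha AUi/I})$. For each $\delta>0$ there is $c>0$ such that, for all large $N$, all $b\in\cB_N$ and all policies $\pi$,
\[
\frac{e^S}{4\gamma}\,\E_b\int_0^{U/\ell}\Psi_t(\varphi_t)\,dt\leq(1+\delta)\Reg(\pi,b)+N^{-\alpha-c}.
\]
\end{lemma}

\begin{theorem}\label{th:lower}
We have
\[
\liminf_{N\to\infty}\ \inf_{\text{learners}}\ \sup_{b\in\cB_N}\frac{\cR_N(b)}{\Phi_N(b)}\geq1.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower} for the lemma and the theorem.\end{proof}

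\subsection{The limit of Gaussian exploration}

Call a policy \emph{$M$-affine} if $\theta_t=p_0(t)-G_tp_1(t)$ for deterministic $p_0\in L^2$ and $|p_1(t)|\leq M$. A learner is $M$-affine if all its policies are. The functions $p_0,p_1$ may depend on the seed and on earlier episodes.

The policy iteration of \cite{LiWuZhang} runs in the family $\mathcal N((a_0-W_t)\boldsymbol a_1,e^{a_2}\boldsymbol A_3)$, with time-dependent coefficients. Execute such a policy by applying its mean continuously and redrawing its noise on an arbitrary time grid. The underlying normal draws are part of the seed. Hence the learner is $M$-affine if the coefficients are chosen between episodes and $|\Sigma^{1/2}\boldsymbol a_1|\leq M$. The exploration variance can follow any schedule.

\begin{lemma}\label{le:affine}
For $b\in\cB$, every $M$-affine policy satisfies $\E_b\int_0^T\varphi_t\,dt\leq C_M\Reg(\pi,b)$.
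\end{lemma}

\begin{theorem}\label{th:affine}
For each $M\geq\sqrt{\kappa_2}$,
\[
\inf_{M\text{-affine learners}}\ \sup_{b\in\cB}\cR_N(b)\asymp N^{(2\beta+1)/(4\beta+1)}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:affine} for the lemma and the theorem.\end{proof}

\section{Algorithm Design}

The algorithm has four steps and is cut off after $N$ episodes. It uses observations only from nonzero positions, so it needs nothing but the wealth path.

\subsection{A pilot estimate and the average profitability}

\textbf{Step 1.} Hold each coordinate vector, as $\theta$, for $N_0=\lceil N^{1-\alpha}/\ell^2\rceil$ episodes. From the averaged observations, form the estimator $\tilde b$ of Section \ref{se:class} with $\lceil\ell N^{1/(4\beta+1)}\rceil$ bins. If $\kappa_1/2\leq|\tilde b(t)|^2\leq2\kappa_2$ fails for some $t$, stop trading. Otherwise put
\[
\tilde S_t=\int_0^t|\tilde b(s)|^2ds,\qquad\tilde x=e^{\tilde S_T}/(2\gamma),
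\]
and choose a measurable orthonormal frame $e_1(t),\dots,e_n(t)$ with $e_1=\tilde b/|\tilde b|$.

\medskip\noindent
\textbf{Step 2.} Play $\pi[\tilde b,\tilde x]$ for $N_1=\lceil N/\ell^7\rceil$ episodes, and let $Y^1$ be the average of the observed paths $Z$. Let $\hat S$ be $2\int_0^T|\tilde b|\,dY^1-\tilde S_T$, clipped to $[\tilde S_T-1/\ell,\tilde S_T+1/\ell]$.

\medskip
As in \cite{LiWuZhang}, the average profitability is thus learned as a single number. Its contribution to the regret will be negligible.

\subsection{Learning the excess return on rare paths}

\textbf{Step 3.} Divide $[0,T]$ into $\lceil\ell^2\rceil$ equal cells. On a cell with left endpoint $t_0$, put
\[
q(t)=\exp\Big(-\sqrt{2\alpha_N\ell\tilde S_{t_0}}\Big),\qquad\alpha_N=(\alpha-\ell^{-1/4})_+ .
\]
Compute $h,m$ from \eqref{eq:hm} with $A=|\tilde b(0)|^2$ and $\bar q=\int_0^Tq(t)\,dt$. For each cell and each $i=2,\dots,n$, repeat the following episode until $\lceil m/q\rceil$ probes have been made.
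\begin{quote}
Follow $\pi[\tilde b,\tilde x]$, with one exception. If $\tilde x-G_{t_0}\leq q\tilde x$, make a \emph{probe}: hold $\theta_t=(q/\ell)e_i(t)$ throughout the cell, and then resume the feedback rule.
\end{quote}
On each cell, let $dY^i$ be the average of $dZ$ over these probes. Put $dY=\sum_{i=1}^ne_i\,dY^i$.

\medskip
We smooth $Y$ with a compactly supported approximation of Pinsker's filter.

\begin{lemma}\label{le:kernel}
There are kernels $k_H$ supported in $[-H,H]$, with $\|k_H\|^2\to v$ as $H\to\infty$, such that for $b\in\cB$ and $2Hh<T$,
\[
\int_{Hh}^{T-Hh}\Big|b(t)-\frac1h\int k_H\Big(\frac{t-s}h\Big)b(s)\,ds\Big|^2dt\leq\rho^2h^{2\beta}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:kernel}.\end{proof}

\noindent
\textbf{Step 4.} For $t\in[\ell h,T-\ell h]$, let $\hat b(t)$ be the projection of $h^{-1}\int k_\ell((t-s)/h)\,dY_s$ on the ball with center $\tilde b(t)$ and radius $1/\ell$. For other $t$, let $\hat b(t)=\tilde b(t)$. Play $\pi[\hat b,e^{\hat S}/(2\gamma)]$ in all remaining episodes.

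\begin{theorem}\label{th:upper}
This learner satisfies $\cR_N(b)\leq(1+o(1))\Phi_N(b)$ uniformly over $b\in\cB$. Consequently,
\[
\lim_{N\to\infty}\ \inf_{\text{learners}}\ \sup_{b\in\cB}\frac{\cR_N(b)}{\Phi_N(b)}=1.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

Finally, let $\SR=\E G_T/\sqrt{\Var(G_T)}$, with $0/0=0$. Its maximum is $\SR^*=\sqrt{e^S-1}$. The Sharpe ratio regret of a learner is $\E_b\sum_k(\SR^*-\SR(\pi_k))$, where an inadmissible policy again counts as $+\infty$.

\begin{corollary}\label{co:sharpe}
Theorems \ref{th:lower}, \ref{th:affine} and \ref{th:upper} hold for the Sharpe ratio regret, with $\Phi_N(b)$ replaced by $2\gamma\Phi_N(b)/\sqrt{e^S-1}$.
\end{corollary}
\begin{proof}See Appendix \ref{app:sharpe}.\end{proof}

\section{Conclusion}

Under wealth feedback, the worst-case regret of bounded-slope Gaussian exploration on $\cB$ can be reduced by a factor of order at least $(\ln N)^{4\beta/(4\beta+1)}$, and \eqref{eq:rate} is the limit of any improvement. The constant involves the market through two numbers. The average profitability sets the utility at stake. The initial profitability $A(0)$ sets how quickly wealth spreads out, and hence how soon exploration becomes cheap.

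The results are asymptotic, and we make no claim about the gain at practical sample sizes. The constant is sharp in the normalized minimax sense and near every stationary market with $\kappa_1<A<\kappa_2$. We have not shown that it is locally optimal at other points of $\cB$. Adaptation to unknown $\beta$ and $\rho$, and the effect of portfolio constraints, remain open.

\begin{thebibliography}{}

\bibitem[Anderson, 1955]{Anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proceedings of the American Mathematical Society}, 6:170--176.

\bibitem[Au, 2026]{Au}
Au, A. (2026). Action-space entropy regularization in Bayesian Markowitz. arXiv:2602.16862.

\bibitem[Basei et~al., 2022]{Basei}
Basei, M., Guo, X., Hu, A., and Zhang, Y. (2022). Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. {\em Journal of Machine Learning Research}, 23(178):1--34.

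\bibitem[Chen et~al., 2026]{ChenYuZhao}
Chen, K., Yu, X., and Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.

\bibitem[Chen and Gallego, 2021]{ChenGallego}
Chen, N. and Gallego, G. (2021). Nonparametric pricing analytics with customer covariates. {\em Operations Research}, 69(3):974--984.

\bibitem[Efromovich and Pinsker, 1996]{Efromovich}
Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. {\em Statistica Sinica}, 6:925--942.

\bibitem[Golubev and Nussbaum, 1990]{Golubev}
Golubev, G.~K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. {\em The Annals of Statistics}, 18(2):758--778.

\bibitem[Gradina, 2026]{Gradina}
Gradina, I. (2026). Information--exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287.

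\bibitem[Huang et~al., 2024]{Huang}
Huang, Y., Jia, Y., and Zhou, X.~Y. (2024). Mean--variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175.

\bibitem[Keskin and Zeevi, 2014]{Keskin}
Keskin, N.~B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. {\em Operations Research}, 62(5):1142--1167.

\bibitem[Li et~al., 2025]{LiWuZhang}
Li, Y., Wu, Y., and Zhang, S. (2025). The exploratory multi-asset mean-variance portfolio selection using reinforcement learning. arXiv:2505.07537.

\bibitem[Markowitz, 1952]{Markowitz}
Markowitz, H. (1952). Portfolio selection. {\em The Journal of Finance}, 7(1):77--91.

\bibitem[Pinsker, 1980]{Pinsker}
Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\em Problems of Information Transmission}, 16(2):120--133.

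\bibitem[Szpruch et~al., 2024]{Szpruch}
Szpruch, L., Treetanthiploet, T., and Zhang, Y. (2024). Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning. {\em SIAM Journal on Control and Optimization}, 62(1):135--166.

\bibitem[Wang and Zhou, 2020]{WangZhou}
Wang, H. and Zhou, X.~Y. (2020). Continuous-time mean-variance portfolio selection: A reinforcement learning framework. {\em Mathematical Finance}, 30(4):1273--1308.

\bibitem[Zhou and Li, 2000]{ZhouLi}
Zhou, X.~Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. {\em Applied Mathematics and Optimization}, 42(1):19--33.

\end{thebibliography}

\appendix

\section{The Proof of Lemma \ref{le:identity}}\label{app:identity}

By It\^o's formula, $e^{S_t-S}X_t^2$ has drift $e^{S_t-S}|\eta_t|^2$. Its local martingale part is a martingale, because $\E\sup_tX_t^2$ and $\E\|\theta\|^2$ are finite. Hence
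\begin{equation}\label{eq:ito}
e^{S_t-S}\E X_t^2=e^{-S}x^2+\E\int_0^te^{S_s-S}|\eta_s|^2ds.
\end{equation}
Expanding squares gives
\begin{align*}
x-\tfrac1{4\gamma}-\gamma\E X_T^2&=J-\gamma\big(x-\E G_T-\tfrac1{2\gamma}\big)^2,\\
x-\tfrac1{4\gamma}-\gamma e^{-S}x^2&=J^*-\gamma e^{-S}(x-x^*)^2.
\end{align*}
Subtract, insert \eqref{eq:ito} at $t=T$, and minimize over $x$. This proves \eqref{eq:identity}.

Next, $d(X-X^*)=-((X-X^*)b+\eta)^\top dR$. So \eqref{eq:ito} also holds with $X-X^*$ in place of $X$, with $x-x^*$ in place of $x$, and with the same $\eta$. This gives the second claim.

Under $\pi[a,x]$ we have $\eta=X(a-b)$ and $\E X_t^2=x^2\exp(-S_t+\int_0^t|a-b|^2ds)$. Integration gives \eqref{eq:feedback}.

\section{The Proof of Lemma \ref{le:bayes}}\label{app:bayes}

Rotate so that $b_0=(\sqrt A,0)$, and write $u=(u_1,u')$ with $u'\in\mathbb R^d$. Time integrals are over $[0,I\Delta]$. Fix a small $\delta>0$; constants $c,C$ may depend on it. By \eqref{eq:hm} and \eqref{eq:balance},
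\[
mh^{2\beta+1}\asymp\Delta,\qquad h/\Delta\leq N^{-c},\qquad m\ell=o(N),\qquad h^{2\beta}/\Delta\leq C\ell N^{-\alpha}.
\]
The proof has four parts.

\medskip
1. \emph{The prior.} On each cell take the real orthonormal Fourier basis, with frequencies in $(2\pi/\Delta)\{0,1,2,\dots\}$, extended by zero. List these functions, over all cells, as $\psi_j$. Let $\nu_j$ be $h$ times the frequency of $\psi_j$, and let $q_{(j)}$ be the value of $q$ on its cell. Put $\mathcal J=\{j:\delta\leq\nu_j<1\}$. For continuous $p$,
\begin{equation}\label{eq:riemann}
\sum_{j\in\mathcal J}q_{(j)}p(\nu_j)=\frac{\bar q}{\pi h}\Big(\int_\delta^1p(\nu)\,d\nu+o(1)\Big).
\end{equation}
Choose a function in $C_c^\infty(0,1)$ with values in $[0,1]$ and integral at least $1-\delta$. Let $\chi$ consist of a rescaled copy of it on each cell, and vanish elsewhere. Define
\[
F=\sum_{j\in\mathcal J}\xi_j\psi_j,\qquad F_0=\sum_{\nu_j\leq2}\xi_j^0\psi_j,\qquad f=\chi F,\qquad g=\chi^2F_0,\qquad b=(\sqrt A+g,f).
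\]
The coefficients are independent, with
\[
\xi_j\sim\mathcal N(0,\sigma_j^2I_d),\qquad\sigma_j^2=(1-\delta)\frac{q_{(j)}}m(\nu_j^{-\beta}-1),\qquad\xi_j^0\sim\mathcal N\Big(0,\frac1{m\ell}\Big).
\]
There are $O(\Delta/h)$ coefficients, each of variance at most $C/m$. Hence $\E\|F\|^2\leq Ch^{2\beta}$ and $\E\|F_0\|^2\leq Ch^{2\beta}/\ell$. Taking derivatives cell by cell, \eqref{eq:riemann} and \eqref{eq:balance} give
\[
\E\|F^{(\beta)}\|^2\leq\frac{(1-\delta+o(1))\,d\bar q}{\pi mh^{2\beta+1}}\int_0^1(\nu^\beta-\nu^{2\beta})\,d\nu=(1-\delta+o(1))\rho^2,
\]
since the integral equals $\pi v/(2\beta)$. By Leibniz's rule,
\[
\|b^{(\beta)}\|\leq\|F^{(\beta)}\|+C(h/\Delta)h^{-\beta}\|F\|+Ch^{-\beta}\|F_0\|.
\]
Thus $\E\|b^{(\beta)}\|\leq\sqrt{1-\delta}\,\rho+o(1)$.

As functions of the standardized coefficients, $\|b^{(\beta)}\|$ and $h^{-\beta}(\|F\|+\|F_0\|)$ are Lipschitz with constant $Ch^{-\beta}m^{-1/2}\leq C\sqrt{h/\Delta}$. Also, $|f|+|g|\leq Ch^{-1/2}(\|F\|+\|F_0\|)$ by the Cauchy--Schwarz inequality. Gaussian concentration therefore gives, outside an event of probability at most $Ce^{-c\Delta/h}$,
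\begin{equation}\label{eq:good}
\|b^{(\beta)}\|\leq\rho,\qquad\sup_t(|f|+|g|)\leq Ch^{\beta-1/2}.
\end{equation}
For large $N$, \eqref{eq:good} implies $b\in\cB_N$. From now on $\E$ includes the prior.

\medskip
2. \emph{Linearization.} Put $\zeta=\sqrt A\,u'-u_1f$ and $b_1=\sqrt A+g$. Lagrange's identity gives $|b_1u'-u_1f|^2\leq\varphi$. Moreover,
\[
\zeta=\frac{\sqrt A}{b_1}(b_1u'-u_1f)-\frac{u_1gf}{b_1}.
\]
On \eqref{eq:good}, it follows that $|\zeta|^2\leq(1+\delta)\varphi+Ch^{2\beta-1}|f|^2$. The function $\Psi_t$ is increasing, concave and $1$-Lipschitz, and it vanishes at zero. So $\Psi_t(|\zeta|^2)\leq(1+\delta)\Psi_t(\varphi)+Ch^{2\beta-1}|f|^2$ on this event. Off the event, use $\Psi_t(|\zeta|^2)\leq2A+2|f|^2$ and the Cauchy--Schwarz inequality. With $\mathcal L$ denoting the supremum in the lemma, we obtain
\begin{equation}\label{eq:b1}
\E\sum_k\int\Psi_t(|\zeta_t^k|^2)\,dt\leq(1+\delta)\mathcal L+o(Nh^{2\beta}).
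\end{equation}

\medskip
3. \emph{Conditioning on all the data.} Let $\mathcal H$ be generated by the seed and all $N$ episodes. By \eqref{eq:likelihood}, the coefficients are Gaussian given $\mathcal H$, with precision form
\[
\mathcal Q=\sum_{j\in\mathcal J}\frac{|\xi_j|^2}{\sigma_j^2}+m\ell\|F_0\|^2+\sum_k\int\big(u_1^kg+(u'^k)^\top f\big)^2dt.
\]
Let $\hat f=\chi\hat F$ be the posterior mean of $f$, and let $V(t)=\E[|f(t)-\hat f(t)|^2\mid\mathcal H]$. The posterior covariance is at most the prior covariance, so
\[
V(t)\leq V_0:=C/(hm)\asymp h^{2\beta}/\Delta,\qquad V_0/\varepsilon\leq C/\ell.
\]
Put $\hat\zeta=\sqrt A\,u'-u_1\hat f$. Given $\mathcal H$, the vector $\zeta$ is Gaussian with mean $\hat\zeta$ and total variance $u_1^2V$.

The inequality of \cite{Anderson} says that shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. We combine it with $\min(z,\varepsilon)\geq z-z^2/\varepsilon$ and the Gaussian fourth moment bound:
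\[
\E[\min(|\zeta|^2,\varepsilon)\mid\mathcal H]\geq\E[\min(|\zeta-\hat\zeta|^2,\varepsilon)\mid\mathcal H]\geq u_1^2V-3V_0^2/\varepsilon.
\]
Also $1-u_1^2=|u'|^2\leq2(|\hat\zeta|^2+|\hat f|^2)/A$. Hence
\[
\E[\Psi_t(|\zeta|^2)\mid\mathcal H]\geq\Big(q^2-\frac{2V_0}A\Big)|\hat\zeta|^2+V-\frac{2V_0}A|\hat f|^2-\frac{CV_0}\ell.
\]
Let $\mathcal D=\sum_k\int q^2|\hat\zeta^k|^2dt$. Since $V_0\to0$ and $\E\|\hat F\|^2\leq Ch^{2\beta}$, we get
\begin{equation}\label{eq:b2}
\E\sum_k\int\Psi_t(|\zeta_t^k|^2)\,dt\geq(1-o(1))\,\E\Big[\mathcal D+N\int V\,dt\Big]-o(Nh^{2\beta}).
\end{equation}

\medskip
4. \emph{The posterior variance.} For a linear functional $\Lambda$ of the coefficients, $\Var(\Lambda\mid\mathcal H)$ is the maximum of $2\Lambda-\mathcal Q$ over all coefficient vectors. A trial vector may therefore depend on the data.

Fix $j\in\mathcal J$ and $i\leq d$. Let $\Lambda_{ij}=\int f_i\psi_j\,dt$ and $z_j=(q_{(j)}/m)(1-\nu_j^\beta)$. Take the trial vector for which
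\[
F_i=z_j\psi_j,\qquad F_0=-z_j\psi_j\hat F_i/\sqrt A,
\]
and the other components of $F$ vanish. This is allowed, because $\psi_j\hat F_i$ is a trigonometric polynomial on one cell with frequencies below $2/h$. For this vector, $u_1g+u'^\top f=z_j\chi\psi_j\hat\zeta_i/\sqrt A$. Since $\int\chi\psi_j^2dt\geq1-2\delta$,
\[
\Var(\Lambda_{ij}\mid\mathcal H)\geq2(1-2\delta)z_j-\frac{z_j^2}{\sigma_j^2}-\frac{z_j^2}A\int\psi_j^2\Big(m\ell\hat F_i^2+\sum_k(\hat\zeta_i^k)^2\Big)dt.
\]
Pair each sine with its cosine, and bound the sum of the decreasing function $(1-\nu^\beta)^2$ by its integral. This gives
\[
\sum_{j\in\mathcal J}z_j^2\psi_j(t)^2\leq\frac{q(t)^2v}{m^2h}=\frac{Aq(t)^2}N.
\]
By Bessel's inequality, $\int V\,dt\geq\sum_{i,j}\Var(\Lambda_{ij}\mid\mathcal H)$. Therefore
\[
\mathcal D+N\int V\,dt\geq Nd\sum_{j\in\mathcal J}\Big(2(1-2\delta)z_j-\frac{z_j^2}{\sigma_j^2}\Big)-m\ell\|\hat F\|^2.
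\]
The last term has expectation $o(Nh^{2\beta})$. By \eqref{eq:riemann}, the first term equals
\[
\frac{Nd\bar q}{\pi hm}\Big(\int_\delta^1\Big(2-4\delta-\frac{\nu^\beta}{1-\delta}\Big)(1-\nu^\beta)\,d\nu+o(1)\Big).
\]
As $\delta\to0$, the integral tends to $\pi v(4\beta+1)/(2\beta)$. With this value of the integral, the leading term is $(4\beta+1)\rho^2Nh^{2\beta}$ by \eqref{eq:balance}. Combine this with \eqref{eq:b1} and \eqref{eq:b2}, let $N\to\infty$, and then let $\delta\to0$.

\section{The Proofs of Lemma \ref{le:price} and Theorem \ref{th:lower}}\label{app:lower}

Assume that $\pi$ is admissible, and take the minimizing $x$ in \eqref{eq:identity}. Choose $\delta'\in(0,1/2)$ with $(1-2\delta')^{-2}<1+\delta$, and put $x'=(1-2\delta')x^*$. Consider the three cases $X_t\geq x'$, $q(t)x'\leq X_t<x'$ and $X_t<q(t)x'$. In each of them,
\begin{equation}\label{eq:cases}
\Psi_t(\varphi_t)\leq\frac{X_t^2\varphi_t}{x'^2}+\varepsilon\mathbf 1\{X_t<x'\}+\kappa_2\mathbf 1\{X_t<q(t)x'\}.
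\end{equation}
Let $z\in\{1,q(t)\}$, so that $z\geq q_I>0$. Lemma \ref{le:identity} and Chebyshev's inequality give
\[
\PP(X_t<zx')\leq\PP\big(X_t^*<(1-\delta')zx^*\big)+C\,\Reg.
\]
For $0<t<U/\ell$ and large $N$, we have $S_t\leq(1+C/\ell)At$ and $3S_t/2\leq\delta'/2$. The Gaussian tail bound gives
\[
\PP\big(X_t^*<(1-\delta')zx^*\big)\leq\exp\Big(-\frac{\ln^2z}{2S_t}-\frac{\delta'^2}{8S_t}\Big).
\]
Here $\delta'^2/(8S_t)\geq c\ell$ and $\ln^2q(t)\geq2\alpha A\ell t$. So the probability is at most $N^{-c}$ for $z=1$, and at most $CN^{-\alpha-c}$ for $z=q(t)$.

Multiply \eqref{eq:cases} by $\gamma e^{-S}x^{*2}=e^S/(4\gamma)$, integrate, and use \eqref{eq:angle} and \eqref{eq:identity}:
\[
\frac{e^S}{4\gamma}\E\int_0^{U/\ell}\Psi_t(\varphi_t)\,dt\leq\frac{\Reg}{(1-2\delta')^2}+\frac C\ell\big(\Reg+\ell^2N^{-\alpha-c}\big).
\]
After decreasing $c$, this proves Lemma \ref{le:price}.

For the theorem, sum Lemma \ref{le:price} over the episodes and apply Lemma \ref{le:bayes}. The additive error $N^{1-\alpha-c}$ is $o(\Phi_N)$. On $\cB_N$, we have $S\to AT$ and $A(0)\to A$ uniformly. Since $h^{2\beta}$ is proportional to $\bar q^{2\alpha}$, \eqref{eq:rate2} shows that the lower limit in the theorem is at least
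\[
\frac{(\alpha A\ell\bar q)^{2\alpha}}{1+\delta}=\frac1{1+\delta}\Big(\frac{\alpha AU}I\sum_{i=1}^Ie^{-\sqrt{2\alpha AUi/I}}\Big)^{2\alpha}.
\]
Let $\delta\to0$, then $I\to\infty$, then $U\to\infty$. The limit is $1$, because $\int_0^\infty e^{-\sqrt{2\alpha As}}ds=1/(\alpha A)$.

\section{The Proofs of Lemma \ref{le:affine} and Theorem \ref{th:affine}}\label{app:affine}

Write $|\cdot|_p$ for the norm of $L^p(\PP)$. Let $G^*=x^*-X^*$ and $D=G-G^*$, and put
\[
\vartheta_t=p_0(t)-G_t^*p_1(t)-X_t^*b(t).
\]
Then $\theta-\theta^*=\vartheta-Dp_1$ and $D_t=\int_0^t(\theta-\theta^*)^\top dR$. The inequalities of Burkholder--Davis--Gundy, Minkowski and Gronwall give $\sup_t|D_t|_4^2\leq C\int_0^T|\vartheta_t|_4^2dt$.

The vector $\vartheta_t$ is a deterministic affine function of the lognormal variable $X_t^*$, whose kurtosis $e^{4S_t}+2e^{3S_t}+3e^{2S_t}-3$ is bounded. Splitting $\vartheta_t$ into its mean and its centered part gives $|\vartheta_t|_4\leq C|\vartheta_t|_2$. Therefore
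\[
\int_0^T|\theta_t-\theta_t^*|_4^2dt\leq C\int_0^T|\vartheta_t|_2^2dt\leq C\int_0^T|\theta_t-\theta_t^*|_2^2dt\leq C\,\Reg.
\]
The second inequality uses $\vartheta=\theta-\theta^*+Dp_1$ and the integral formula for $D$. The third uses $\theta-\theta^*=\eta+(X-X^*)b$ and Lemma \ref{le:identity}.

As in \eqref{eq:angle}, $X_t^{*2}\varphi_t\leq|\theta_t-\theta_t^*|^2$. Hence $\E\varphi_t\leq|\theta_t-\theta_t^*|_4^2\,|1/X_t^*|_4^2$. The last factor is bounded, and Lemma \ref{le:affine} follows.

For the lower bound of the theorem, combine this lemma with Lemma \ref{le:bayes} for $I=1$, $q_1=1$ and $\Delta=T$. In that case $\Psi_t(z)=z$ and $Nh^{2\beta}\asymp N^{1-\alpha}$.

For the upper bound, hold each coordinate vector for $k=\lceil N^{1-\alpha}\rceil$ episodes, and then use the policy in \eqref{eq:plugin}. These policies are $\sqrt{\kappa_2}$-affine. The regret is at most $Ck+CNk^{-2\beta/(2\beta+1)}=O(N^{1-\alpha})$.

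\section{The Proof of Lemma \ref{le:kernel}}\label{app:kernel}

Let $k_*$ and $\Gamma_*$ have Fourier transforms $(1-|\omega|^\beta)_+$ and $\min(1,|\omega|^\beta)/({\rm i}\omega)^\beta$. Both functions are real. We have $\|k_*\|^2=v$, $\Gamma_*\in H^{\beta-1}(\mathbb R)$ and $\Gamma_*^{(\beta)}=\delta_0-k_*$, where $\delta_0$ is the Dirac mass.

Take a real $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$ and nonnegative Fourier transform, for example a normalized autocorrelation. Put $\Gamma_H=\chi_0(\cdot/H)\Gamma_*$. The transform of $\Gamma_H$ is an average of translates of the transform of $\Gamma_*$, so its modulus is at most $1$. Define
\[
k_H=\delta_0-\Gamma_H^{(\beta)}=\chi_0(\cdot/H)k_*-\sum_{i=1}^\beta\binom\beta iH^{-i}\chi_0^{(i)}(\cdot/H)\Gamma_*^{(\beta-i)}.
\]
This function is supported in $[-H,H]$ and tends to $k_*$ in $L^2$.

On $[Hh,T-Hh]$, the difference in the lemma equals $h^\beta$ times the convolution of $h^{-1}\Gamma_H(\cdot/h)$ with $b^{(\beta)}\mathbf 1_{[0,T]}$. Plancherel's theorem completes the proof.

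\section{The Proof of Theorem \ref{th:upper}}\label{app:upper}

All estimates are uniform over $\cB$. Call a quantity negligible if it is $o(N^{1-\alpha}\ell^{-2\alpha})$. In particular, $N^{1-\alpha}\ell^{-2}$ is negligible. The proof has four parts.

\medskip
1. \emph{The pilot.} Every policy that the algorithm can use has bounded regret. So Step 1 is negligible. Let $\mathcal E$ be the event that all coefficients of the random part of $\tilde b$ have modulus at most $\ell/\sqrt{N_0}$. For large $N$, $\PP(\mathcal E^c)\leq N^{-2}$, so the regret on $\mathcal E^c$ is negligible. From now on we condition on a pilot outcome in $\mathcal E$.

The squared random part of $\tilde b(t)$ is then at most $C\ell^2/(N_0h_0)\leq C\ell^5N^{-\alpha}$. For every measurable $\mathcal T\subset[0,T]$,
\begin{equation}\label{eq:pilot}
\int_{\mathcal T}|\tilde b-b|^2dt\leq C\ell^{-2\beta}N^{-\alpha}+C|\mathcal T|\ell^5N^{-\alpha},\qquad\sup_t|\tilde b-b|\leq1/\ell.
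\end{equation}
Thus the learner does not stop trading. Also $|\tilde S_T-S|+|\tilde x-x^*|\leq C\|\tilde b-b\|$. Regrets are nonnegative, so we may let Steps 2 and 3 run to completion and count $N$ episodes of Step 4.

The class $\cB$ is bounded in $H^1$ and hence equicontinuous. So $q(s/\ell)-e^{-\sqrt{2\alpha A(0)s}}\to0$, locally uniformly in $s$, while $q(s/\ell)\leq Ce^{-c\sqrt s}$. It follows that
\begin{equation}\label{eq:qbar}
\bar q=\frac{1+o(1)}{\alpha A(0)\ell},\qquad\int_0^Te^{S_t}A(t)q(t)\,dt=(1+o(1))A(0)\bar q.
\end{equation}
Hence \eqref{eq:balance} with $A=A(0)$, and \eqref{eq:rate2}, hold up to factors $1+o(1)$. In particular, $h^{2\beta}\asymp N^{-\alpha}\ell^{-2\alpha}$, $m\to\infty$ and $m\leq C\ell N^{1-\alpha}$.

\medskip
2. \emph{The average profitability.} By \eqref{eq:feedback} and \eqref{eq:pilot}, Step 2 costs at most $CN_1\ell^5N^{-\alpha}$, which is negligible. It yields $dY^1=e_1^\top b\,dt+N_1^{-1/2}dB^1$ for a Brownian motion $B^1$. Before clipping, $\hat S$ has mean $S-\|\tilde b-b\|^2$ and variance $4\tilde S_T/N_1$. The clipping interval contains $S$, so
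\begin{equation}\label{eq:S}
\E(\hat S-S)^2\leq C\ell^{10}N^{-2\alpha}+C\ell^7/N=o(h^{2\beta}).
\end{equation}

\medskip
3. \emph{The probes.} Fix a cell and a direction, and put $X=\tilde x-G$. The variable $\ln(X_{t_0}/\tilde x)$ is Gaussian with variance $\tilde S_{t_0}$ and mean $-\int_0^{t_0}\tilde b^\top b\,dt-\tilde S_{t_0}/2\leq0$. The probability $p$ of a probe therefore satisfies
\[
p\geq\PP\big(\mathcal N(0,1)\geq\sqrt{2\alpha_N\ell}\big)\geq c\ell^{-1/2}N^{-\alpha}e^{\ell^{3/4}}.
\]
The expected number of episodes spent on this cell and direction is $\lceil m/q\rceil/p$. Since $1/q\leq e^{C\sqrt\ell}$, the expected length of all of Step 3 is at most $N/\ell^7$ for large $N$.

Apply \eqref{eq:identity} with $x=\tilde x$. Outside a probe, $\eta=X(\tilde b-b)$, and $\sup_t\E X_t^2\leq C$. A probe starts with $0<X_{t_0}\leq q\tilde x$ and has $|\theta_t|=q/\ell$. Given that it starts, Minkowski's inequality gives $\E|\eta_t|^2\leq(1+o(1))A(t)q^2x^{*2}$ on the cell. So the regret of one episode is at most
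\[
C\ell^5N^{-\alpha}+(1+o(1))\,p\,\frac{e^S}{4\gamma}\int_{\rm cell}e^{S_t}A(t)q^2dt.
\]
Multiply by $\lceil m/q\rceil/p$, and sum over the cells and the $d$ directions. The first term has a negligible total. By \eqref{eq:qbar} and \eqref{eq:balance}, Step 3 costs at most
\begin{equation}\label{eq:explore}
(1+o(1))\frac{e^S}{4\gamma}\,dA(0)\bar qm=(1+o(1))\frac{e^S}{4\gamma}\,2\beta\rho^2Nh^{2\beta}.
\end{equation}

\medskip
4. \emph{The final estimate.} The decision to probe is taken before the cell begins, so it does not affect the law of the noise in the cell. Thus
\[
dY^i=e_i^\top b\,dt+\lceil m/q(t)\rceil^{-1/2}dB^i,\qquad i\geq2,
\]
where $B^1,\dots,B^n$ are independent Brownian motions. The process $Y$ has drift $b$, and its noise has total variance at most $1/N_1+d\,q(t)/m$ per unit time. The integrated variance of the kernel estimator is therefore at most
\[
\frac{\|k_\ell\|^2}h\Big(\frac T{N_1}+\frac{d\bar q}m\Big)=(1+o(1))\,2\beta\rho^2h^{2\beta}.
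\]
Its integrated squared bias is at most $\rho^2h^{2\beta}$ by Lemma \ref{le:kernel}. The projection in Step 4 cannot increase the error, because the ball contains $b(t)$. The two end intervals have total length $2\ell h$ and contribute $o(h^{2\beta})$ by \eqref{eq:pilot}. Hence
\[
\E\|\hat b-b\|^2\leq(1+o(1))(2\beta+1)\rho^2h^{2\beta}.
\]
We also have $|\hat b(t)-b(t)|\leq2/\ell$ and $|\hat S-S|\leq2/\ell$. By \eqref{eq:feedback} and \eqref{eq:S}, Step 4 costs at most
\[
(1+o(1))\frac{e^S}{4\gamma}(2\beta+1)\rho^2Nh^{2\beta}.
\]
Adding \eqref{eq:explore} gives $(1+o(1))\Phi_N(b)$. The limit in the theorem now follows from Theorem \ref{th:lower}.

\section{The Proof of Corollary \ref{co:sharpe}}\label{app:sharpe}

For $\pi=(u,y)$ and $s\in\mathbb R$, let $s\pi=(u,sy)$. Then $\sup_{s>0}J(s\pi)=(\SR(\pi)_+)^2/(4\gamma)$, while $J^*=\SR^{*2}/(4\gamma)$. In particular $|\SR(\pi)|\leq\SR^*$, and
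\[
\SR^*-\SR(\pi)\geq\frac{\SR^{*2}-(\SR(\pi)_+)^2}{2\,\SR^*}=\frac{2\gamma}{\SR^*}\inf_{s>0}\Reg(s\pi,b).
\]
Scaling leaves $\varphi$ unchanged and preserves $M$-affine policies. So Lemmas \ref{le:price} and \ref{le:affine} hold with this infimum in place of $\Reg(\pi,b)$, and both lower bounds follow as before.

Conversely, $\SR\geq(\SR^{*2}-4\gamma\Reg)^{1/2}$ whenever $\Reg<J^*$. Thus $\SR^*-\SR\leq C\,\Reg$ for every policy, and $\SR^*-\SR\leq(1+o(1))2\gamma\Reg/\SR^*$ as $\Reg\to0$. The first bound gives the upper bound of Theorem \ref{th:affine}. In Appendix \ref{app:upper}, it also covers Step 1 and the event $\mathcal E^c$. On $\mathcal E$, all policies of Steps 2--4 have regret tending to zero uniformly, so the second bound gives the stated constant.

\end{document}
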